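# An Exponential-Tail Threshold for Long Memory in the Mean-Field Theory of Noisy Reciprocal Neural Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broad degree distributions and reciprocal synapses have been proposed as a source of slow cortical timescales. However, the evidence consists of simulations and an approximation that discards the memory of the dynamics. We analyze the full heterogeneous dynamical mean-field theory of a tanh rate network with gain $g$ and reciprocity $\gamma>0$. The initial state and an optional white noise have variances proportional to the degree. We prove that at every gain, with or without noise, a large hub keeps its initial sign with high probability for a time at least exponential in its degree. Every other neuron inherits this memory. For lognormal degrees, correlations between times $1\le s\le t$ decay no faster than $\exp[-O((\log\log t)^2)]$. Conversely, suppose noise is present and the degrees have an exponential moment. At small enough gain, correlations then decay faster than any prescribed power, and hub timescales are exponential in the degree, with upper and lower exponents both of order $\gamma^2g^4$. In the noisy theory, an exponential moment is therefore necessary and sufficient for the initial state to be forgotten at a polynomial rate at some gain. We also derive the theory from the $N$-neuron network when the mean degree is at least of order $\log N$ and relative degrees are capped. The constants in the lower bound that holds at every gain do not depend on the cap.

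## I. INTRODUCTION

Cortical neurons retain information over times that differ widely within one circuit [2]. Models have produced such timescales by placing a network near an instability [3], by adding a feedback loop that holds it there [4], or by giving its units different self-couplings [5].

Zenari, Taffarello, Mazzucato, Maritan and Suweis [1] proposed that wiring statistics suffice. Reciprocal synapses return a neuron's activity to it [7,8], and this feedback grows with the degree. They derived a heterogeneous dynamical mean-field theory (hDMFT) for this effect. Replacing its memory kernel by an instantaneous self-coupling, they argued that hubs are bistable and that their timescale grows exponentially with the degree.

Their analysis leaves the long-time behavior of the hDMFT undetermined. The memory kernel and the noise are both generated by the network, so slow hubs change the input that decides how slow hubs are. The rigorous limit theorems we know for related models concern finite time windows [9,10] and do not control this loop. Which degree distributions give the whole circuit a long memory without any tuning of the gain?

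Here we answer this question for the noisy hDMFT, with noise and initial variances proportional to the degree. If the degrees have no exponential moment, then at every positive gain and reciprocity the correlation with the initial state obeys no power-law upper bound. This half also holds without noise, and it covers the lognormal law measured in [1]. If the degrees have an exponential moment, weak coupling gives integrable correlations and an Arrhenius law for hubs, with bounds on both sides.

The starting point is that positive reciprocity makes the mean-field dynamics cooperative, although the synapses have random signs. This permits comparison arguments at any gain, including gains associated with chaos [6]. We state the results in the main text and prove them in the appendices.

## II. MODEL

### A. Recurrent network with heterogeneous degrees

We consider $N$ neurons obeying

$$
dx_i=\Big[-x_i+\sum_jW_{ij}\phi(x_j)\Big]dt+\sigma\sqrt{\kappa_i}\,dB_i,\qquad x_i(0)=v\sqrt{\kappa_i}\,z_i. \tag{1}
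$$

Here $\phi=\tanh$, the $z_i$ are standard Gaussians and the $B_i$ are Brownian motions, all independent. The number $\kappa_i=k_i/K$ is the degree relative to the mean degree $K$.

As in [1], $W_{ij}=A_{ij}J_{ij}$. The undirected edges $A_{ij}=A_{ji}$, $i\ne j$, are present independently with probability $K\kappa_i\kappa_j/N$. The pairs $(J_{ij},J_{ji})$ are independent centered Gaussians with variances $g^2/K$ and correlation $\gamma$.

Throughout, $g>0$, $0<\gamma\le1$, $v>0$ and $\sigma\ge0$. The dynamics of [1] has $\sigma=0$. The factors $\sqrt{\kappa_i}$ give the noise and the initial state the same degree dependence as the recurrent input.

Let $P$ be the law of $\kappa\in(0,\infty)$, and let $P_*(d\kappa)=\kappa P(d\kappa)$. We assume $\mathbb E\kappa\le1$. Equality is the usual normalization, and the inequality allows us to cap the degrees. We fix $\kappa_0,\pi_0>0$ with $P_*(\kappa\le\kappa_0)\ge\pi_0$.

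### B. Mean-field equations

Put $a=\gamma g^2\kappa$. The effective neuron of relative degree $\kappa$ starts at $x_\kappa(0)=v\sqrt\kappa\,z$ and obeys

$$
dx_\kappa=\Big[-x_\kappa+g\sqrt\kappa\,\eta(t)+a\int_0^tG(t,s)\phi(x_\kappa(s))\,ds\Big]dt+\sigma\sqrt\kappa\,dB. \tag{2}
$$

The process $\eta$ is centered Gaussian with covariance $C$, and $z,\eta,B$ are independent. The response to a pulse at time $s$ satisfies $R(s,s)=1$ and

$$
(\partial_t+1)R(t,s)=a\int_s^tG(t,u)\phi'(x_\kappa(u))R(u,s)\,du. \tag{3}
$$

Define $C_\kappa(t,s)=\mathbb E[\phi(x_\kappa(t))\phi(x_\kappa(s))]$ and $G_\kappa(t,s)=\mathbb E[\phi'(x_\kappa(t))R(t,s)]$. A *solution* is a pair of continuous kernels, with $C$ positive semidefinite, such that

$$
C=\int C_\kappa\,P_*(d\kappa),\qquad G=\int G_\kappa\,P_*(d\kappa). \tag{4}
$$

For $\sigma=0$ these are the equations of [1]. Given a solution, Eq. (2) defines $x_\kappa$ for every $\kappa>0$.

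The corresponding network observables are

$$
C^N(t,s)=\frac1N\sum_i\kappa_i\phi(x_i(t))\phi(x_i(s)),\qquad
G^N(t,s)=\frac1N\sum_i\kappa_i\frac{\partial\phi(x_i(t))}{\partial x_i(s)}.
$$

**Proposition 1.** *A solution exists for every $P$. Suppose also that $\kappa_i\le\kappa_{\max}$, that the empirical law of the $\kappa_i$ converges to $P$, and that $\log N\le K\le N/\kappa_{\max}^2$. Then $(C^N,G^N)$ is tight for locally uniform convergence, and every limit point is almost surely a solution.*

The proof is in Appendix E. Our results apply to every solution meeting their hypotheses, so uniqueness is not needed.

## III. COOPERATIVE STRUCTURE OF THE MEAN FIELD THEORY

Integrating Eq. (2) gives

$$
x_\kappa(t)=\sqrt\kappa\,Y(t)+a\int_0^t\hat G(t,s)\phi(x_\kappa(s))\,ds, \tag{5}
$$

where

$$
Y(t)=vze^{-t}+\int_0^te^{-(t-u)}\big[g\eta(u)\,du+\sigma\,dB(u)\big],\qquad
\hat G(t,s)=\int_s^te^{-(t-u)}G(u,s)\,du.
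$$

The Gaussian process $Y$ does not depend on $\kappa$. We define the total feedback $m$ and the mean slope $p$ by

$$
m(t)=\int_0^t\hat G(t,s)\,ds,\qquad p(t)=\int\mathbb E\,\phi'(x_\kappa(t))\,P_*(d\kappa).
$$

**Lemma 2.** *Every solution has the following properties.*

*(a) $R(t,s)\ge e^{-(t-s)}$ and $G(t,s)\ge p(t)e^{-(t-s)}>0$.*

*(b) The path $x_\kappa$ is an odd, increasing function of the path $Y$. The covariance of $Y$ is nonnegative, and $C_\kappa(t,s)>0$.*

*(c) $m(t)\ge\frac14p_0\min(t,1)^2$, where $p_0>0$ depends only on $g,\sigma,v,\kappa_0,\pi_0$.*

The proof is in Appendix A. Part (c) holds because weak feedback leaves ordinary neurons unsaturated, and unsaturated neurons restore the feedback. A hub that holds its sign therefore receives feedback of order at least $\kappa$, against fluctuations of order $\sqrt\kappa$.

## IV. EMERGENCE OF LONG MEMORY

The results of this section are proved in Appendix B.

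### A. Hubs are slow at every gain

**Theorem 3.** *There are constants $c,D,D_1>0$, depending only on $g,\gamma,\sigma,v,\kappa_0,\pi_0$, such that for all $\kappa,T>0$,*

$$
\mathbb P\big(\operatorname{sign}(z)\,x_\kappa(t)>\kappa^{1/4}\text{ for all }t\le T\big)\ge1-D\kappa^{-1/10}-DTe^{-c\kappa}. \tag{6}
$$

*Set $\kappa_*(t)=D_1\log(2+t)$. For $0\le s\le t$, we have $C_\kappa(t,s)\ge\frac12$ whenever $\kappa\ge\kappa_*(t)$, and*

$$
C(t,s)\ge\tfrac12P_*\big([\kappa_*(t),\infty)\big). \tag{7}
$$

*Moreover, for every $\kappa>0$ and $1\le s\le t$,*

$$
\operatorname{Cov}\big(x_\kappa(t),x_\kappa(s)\big)\ge\frac{g^2\kappa}{6}\,P_*\big([\kappa_*(t),\infty)\big). \tag{8}
$$

The theorem assumes neither stationarity nor a bound on the susceptibility. By Eq. (8), the slow tail reaches even the least connected neurons.

If $\log\kappa$ is Gaussian with variance $\varsigma^2$, Eq. (7) becomes

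$$
\inf_{s\le t}C(t,s)\ge\exp\Big[-(1+o(1))\frac{(\log\log t)^2}{2\varsigma^2}\Big]. \tag{9}
$$

The leading exponent contains neither the gain, the reciprocity nor the noise level.

Replacing $\kappa$ by $\min(\kappa,\kappa_{\max})$, with $\kappa_{\max}\ge\kappa_0$, leaves the constants unchanged. By Proposition 1, the capped network satisfies Eq. (7) at fixed $s,t$, up to an error that vanishes in probability as $N\to\infty$. The bound stays positive until times exponential in $\kappa_{\max}$.

### B. Arbitrary waiting times

To describe observations that begin long after the initial time, define

$$
Q_\kappa(t_0,T)=\mathbb E\Big[\Big(\frac1T\int_{t_0}^{t_0+T}\phi(x_\kappa(t))\,dt\Big)^2\Big],\qquad
\tau_\kappa=\sup_{T>0}\,\liminf_{t_0\to\infty}\,T\,Q_\kappa(t_0,T).
$$

If $C_\kappa$ approaches a stationary form, then $\tau_\kappa=2\int_0^\infty C_\kappa(\tau)\,d\tau$ is the integrated timescale. Let

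$$
\omega(L)=\sup_t\int_0^{(t-L)_+}G(t,s)\,ds
$$

be the largest response mass at lags beyond $L$.

**Theorem 4.** *Suppose that*

$$
\omega(0)<\infty,\qquad\lim_{L\to\infty}\omega(L)=0,\qquad\inf_t\operatorname{Var}Y(t)>0. \tag{10}
$$

*Then there is $c>0$ such that, for every $\varepsilon>0$ and all sufficiently large $\kappa$,*

$$
Q_\kappa(t_0,T)\ge e^{-\varepsilon\kappa}\qquad\text{for all }t_0\ge0\text{ and }0<T\le e^{c\kappa}.
$$

Condition (10) holds if $G(t,t-\cdot)$ converges in $L^1$ and $\operatorname{Var}Y(t)$ has a positive limit. For lognormal degrees, integrating the bound over $c^{-1}\log T\le\kappa\le2c^{-1}\log T$ gives $\int Q_\kappa(t_0,T)\,P_*(d\kappa)\ge T^{-o(1)}$, uniformly in $t_0$. Under (10), the variance of time averages thus decays more slowly than any power, however long the discarded transient.

### C. Exact exponent of the first reversal

**Proposition 5.** *Suppose that $\int_0^tG(t,s)\,ds\to\chi<\infty$ and $\operatorname{Var}Y(t)\to\Delta>0$. Suppose also that $\operatorname{Cov}(Y(t),Y(s))\to0$ as $s$ and $t-s$ tend to infinity. Then the first zero $T_\kappa$ of $x_\kappa$ satisfies*

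$$
\frac{\log T_\kappa}{\kappa}\longrightarrow\beta=\frac{\gamma^2g^4\chi^2}{2\Delta}\qquad\text{in probability as }\kappa\to\infty.
$$

In a noiseless stationary state, $\Delta=g^2\int_0^\infty e^{-\tau}C(\tau)\,d\tau$. The Kramers estimate of [1] has the same form, with $\int_0^\infty C(\tau)\,d\tau$ in place of this integral. The factor $e^{-\tau}$ matters for lognormal degrees, since under (10) the unweighted integral diverges.

## V. THRESHOLD IN THE DEGREE DISTRIBUTION

We now show that hubs cannot force long memory at every gain when they are exponentially rare.

**Theorem 6.** *Suppose that $\sigma>0$ and $\mathbb Ee^{\lambda\kappa}<\infty$ for some $\lambda>0$.*

*(a) For every $r\ge3$ there are $g_r,D>0$ such that, for all $g\le g_r$ and $\gamma\in(0,1]$, every solution satisfies*

$$
C(t,s)+G(t,s)\le D(1+t-s)^{-r},\qquad0\le s\le t.
$$

*(b) For $g\le g_3$, condition (10) holds and*

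$$
c_1\gamma^2g^4\le\liminf_{\kappa\to\infty}\frac{\log\tau_\kappa}{\kappa}\le\limsup_{\kappa\to\infty}\frac{\log\tau_\kappa}{\kappa}\le c_2\gamma^2g^4,
$$

*where $c_1,c_2>0$ depend only on $P,\sigma,v$.*

A direct expansion in $g$ cannot give this result for unbounded degrees, because the feedback $a=\gamma g^2\kappa$ is then unbounded at every gain. Appendix C instead bounds the response of one neuron, with arbitrarily strong feedback and an arbitrary drive, by a factor exponential in $\kappa$ times the assumed decay of the kernel. No power of the lag is lost, which allows Appendix D to close the self-consistency.

For exponentially distributed degrees and $g\le g_3$, part (b) gives

$$
t^{-1/(c_1\gamma^2g^4)-o(1)}\le P(\tau_\kappa>t)\le t^{-1/(c_2\gamma^2g^4)+o(1)}.
$$

The timescale distribution thus lies between two power laws, in line with the prediction of [1].

**Corollary 7 (threshold).** *Fix $\sigma,v>0$ and $\gamma\in(0,1]$. The following are equivalent.*

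1. *$\mathbb Ee^{\lambda\kappa}<\infty$ for some $\lambda>0$.*
2. *For some $g>0$ and $\delta>0$, some solution has $C(t,0)=O(t^{-\delta})$.*
3. *For every $r$ and all sufficiently small $g$, every solution has $C(t,s)=O((1+|t-s|)^{-r})$, uniformly in $s,t$.*

*Proof.* Theorem 6 shows that 1 implies 3. Since solutions exist, 3 implies 2. Under 2, Eq. (7) gives $P_*([y,\infty))=O(e^{-\delta y/D_1})$, which implies 1. ∎

## VI. DISCUSSION

### A. Consequences for the phase diagram

The ergodic distance used in [1] compares time-averaged activities in two copies of one network. If the copies have independent initial states and noises, sign symmetry cancels the cross term in expectation. The mean-field distance between firing rates, weighted by degree, is then $2T^{-2}\int_0^T\!\int_0^TC$. For lognormal degrees, Eq. (9) bounds it below at every $g,\gamma>0$. An apparent plateau in this quantity therefore need not indicate a separate phase.

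Unbounded degrees also destabilize the silent state of the hDMFT. At $x\equiv0$, with $\mathbb E\kappa=1$, the argument for Lemma 2(a) gives $G(t,s)\ge e^{-(t-s)}$. Equation (3) then gives $R(t,0)\ge e^{-t}\cosh(\sqrt a\,t)$, which grows when $a>1$. The critical gain is thus at most $(\gamma\kappa_{\max})^{-1/2}$, and it vanishes as the cap is removed.

### B. Relation to prior theory

The hDMFT, the picture of bistable hubs and the heuristic exponential law are due to [1], which builds on [5,7,8]. We add bounds that retain the full memory kernel, the transfer of the slow tail to all neurons, and the threshold.

The closest mathematical analogue is the contact process. Hubs sustain an infection at every positive rate for power-law degrees [11] and subexponential degrees [12], and an exponential tail is the exact condition for an extinction phase on Galton–Watson trees [13]. That work suggested the form of Corollary 7. Slow relaxation around high-degree vertices is also known for the Ising ferromagnet [14], and rare regions underlie Griffiths phases on networks [15]. The contact process and the ferromagnet are monotone by construction. The network (1) is not, and monotonicity appears only in its mean-field limit.

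### C. Limitations and future directions

We take $N\to\infty$ before long times, and derive the theory from the network only for capped degrees. Theorem 6 uses small gain and noise proportional to the degree. We have no converse for the noiseless model.

For lognormal degrees, we prove no matching upper bound and do not decide whether correlations tend to zero. Condition (10) is verified only in the regime of Theorem 6, and the hypotheses of Proposition 5 are assumed. Finally, our constants are too crude to predict timescales in a measured connectome.

## APPENDIX A: POSITIVITY

Below, $c$ and $D$ denote positive constants that may change between lines.

We use Pitt's theorem [16]: increasing square-integrable functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Piecewise linear interpolation extends it to increasing Lipschitz functionals of a continuous Gaussian process on a compact interval. Approximating indicators by $(1-n\,\mathrm{dist})_+$ extends it to closed increasing events.

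Since $|C|\le1$, we have $\operatorname{Var}Y(t)\le V:=v^2+g^2+\sigma^2$, and $\mathbb E|Y(t)-Y(s)|^2\le DV|t-s|$ for $|t-s|\le1$. Dudley's bound controls the expected supremum of $Y$ on unit intervals. The Borell–TIS inequality, $\mathbb P(\sup Y>\mathbb E\sup Y+y)\le e^{-y^2/(2\sup\operatorname{Var}Y)}$ [17], then gives

$$
\mathbb P\Big(\sup_{[t,t+1]}|Y|>y\Big)\le De^{-c_0y^2}. \tag{A1}
$$

The constants depend only on an upper bound for $V$.

**Proof of Lemma 2(a).** Suppose $G\ge0$ on $\{0\le s\le t\le T\}$. Picard iteration of Eq. (3) gives $R(t,s)\ge e^{-(t-s)}$ there. Hence $G(t,s)\ge p(t)e^{-(t-s)}>0$ on this compact set. By continuity, $G$ remains positive slightly beyond $T$. Since $G(0,0)=p(0)>0$, there is no last time up to which $G\ge0$.

**Proof of (b).** As $\hat G\ge0$, Picard iteration of Eq. (5) shows that $x_\kappa$ is odd and increasing in $Y$, and Lipschitz in $Y$ on bounded time intervals. In particular, $\mathbb E\phi(x_\kappa(t))=0$.

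Suppose $C\ge0$ on $[0,T]^2$. Then $Y^\circ=Y-vze^{-t}$ has nonnegative covariance there. Given $Y^\circ$, both $\phi(x_\kappa(t))$ and $\phi(x_\kappa(s))$ are strictly increasing in $z$, so their conditional covariance is positive. Their conditional means increase with $Y^\circ$ and are nonnegatively correlated by Pitt's theorem. Thus $C_\kappa>0$ and $C>0$ on $[0,T]^2$. Since $C(0,0)>0$, the same continuation argument covers all times.

**Proof of (c).** With probability at least $\frac12$, $|Y(t)|\le\sqrt V$. Applying Eq. (5) to $\kappa\le\kappa_0$ gives

$$
p(t)\ge\tfrac12\pi_0\,\phi'\big(\sqrt{\kappa_0V}+g^2\kappa_0\,m(t)\big). \tag{A2}
$$

Let $p_0\le1$ be the right side at $m=1$. By (a), whenever $m(t)\le1$,

$$
m'(t)+m(t)=\int_0^tG(t,s)\,ds\ge p_0(1-e^{-t}).
$$

The function $h(t)=\int_0^tue^{-u}du$ satisfies $h'+h=1-e^{-t}$ and $\frac14\min(t,1)^2\le h\le1$. The difference $m-p_0h$ starts at zero and has positive derivative wherever it is negative. Hence $m\ge p_0h$. ∎

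## APPENDIX B: TRAPPING OF HUBS

### 1. Proof of Theorem 3

By symmetry we may condition on $z>0$, and by enlarging $D$ we may assume $\kappa$ is large. As long as $x_\kappa$ has stayed above $\kappa^{1/4}$, we have $\phi(x_\kappa)\ge\frac34$. Lemma 2(c) then gives

$$
x_\kappa(t)\ge\sqrt\kappa\,\big[Y(t)+b\sqrt\kappa\min(t,1)^2\big],\qquad b=\tfrac3{16}\gamma g^2p_0.
$$

The event in Eq. (6) therefore occurs if the bracket exceeds $\kappa^{-1/4}$ throughout $[0,T]$. Put $\delta=\kappa^{-1/5}$.

- On $[0,\delta]$ it suffices that $vz/e>\kappa^{-1/4}+\sup_{[0,\delta]}|Y^\circ|$. The supremum is independent of $z$ and has mean at most $D\sqrt\delta$. Since $z$ has a bounded density, failure has probability at most $D\kappa^{-1/10}$.
- On $[\delta,1]$, failure requires $|Y|\ge\frac12b\kappa^{1/10}$ at some time. By (A1), this has probability at most $De^{-c\kappa^{1/5}}$.
- On each later unit interval, failure requires $|Y|\ge\frac12b\sqrt\kappa$ at some time. This has probability at most $De^{-c\kappa}$.

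Summing proves Eq. (6).

For $D_1$ large and $\kappa\ge\kappa_*(t)$, the failure probability up to time $t$ is below $0.04$. On the good event, $\phi(x_\kappa(t))\phi(x_\kappa(s))\ge\tanh^2(1)>0.57$. Thus $C_\kappa(t,s)\ge\frac12$. All other degrees contribute positively to Eq. (4), which proves Eq. (7).

Both terms on the right of Eq. (5) increase with $Y$. Pitt's theorem therefore gives

$$
\operatorname{Cov}(x_\kappa(t),x_\kappa(s))\ge\kappa\operatorname{Cov}(Y(t),Y(s))\ge g^2\kappa(1-e^{-t})(1-e^{-s})\min_{[0,t]^2}C.
$$

Since $(1-e^{-1})^2>\frac13$, Eq. (8) follows. ∎

### 2. Proof of Theorem 4

Since $m\le\omega(0)$, Eq. (A2) gives $p(t)\ge p_1>0$ at all times. Hence $\int_{t_0}^t\hat G(t,s)\,ds\ge p_1h(t-t_0)$.

For $t\ge t_0$, the history before $t_0$ enters Eq. (5) through

$$
O(t)=\int_0^{t_0}\hat G(t,s)\phi(x_\kappa(s))\,ds.
$$

This is an odd, increasing functional of $Y$. It satisfies $|O'|\le2\omega(0)$ and

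$$
|O(t)|\le e^{-(t-t_0)}\omega(0)+\int_{t_0}^te^{-(t-u)}\omega(u-t_0)\,du.
$$

We can thus choose $L\ge1$, independent of $t_0$ and $\kappa$, with $|O(t)|\le p_1/32$ for $t\ge t_0+L$.

Fix $0<\delta<p_1/32$. Cover $[t_0,t_0+L]$ by a grid of $n=n(\delta)$ points with spacing at most $\delta/(2\omega(0))$. With $T=e^{c\kappa}$, consider the closed increasing events

$$
\begin{aligned}
E_1&=\{O\ge0\text{ at all grid points}\},\\
E_2&=\{\sqrt\kappa\,Y\ge2\delta a\text{ on }[t_0,t_0+1]\},\\
E_3&=\{\sqrt\kappa\,Y\ge-ap_1/16\text{ on }[t_0,t_0+T]\}.
\end{aligned}
$$

On their intersection, $x_\kappa(t_0)\ge\delta a$, which exceeds 1 for large $\kappa$. Until $x_\kappa$ next reaches 1, Eq. (5) gives $x_\kappa\ge\delta a$ during the first unit of time. After that it gives

$$
x_\kappa\ge ap_1\big(\tfrac3{16}-\tfrac1{16}-\tfrac1{32}\big)>1.
$$

Hence $x_\kappa>1$ throughout $[t_0,t_0+T]$.

It remains to bound the three probabilities. Symmetry and Pitt's theorem give $\mathbb P(E_1)\ge2^{-n}$. By (A1), $\mathbb P(E_3)\ge\frac12$ for large $\kappa$ if we take

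$$
c=c_0\,p_1^2\gamma^2g^4/512. \tag{B1}
$$

For $E_2$, write $Y(t)=\rho(t)Y(t_0)+Y^\perp(t)$, with $Y^\perp$ independent of $Y(t_0)$. Since $C\ge0$, we have $\rho(t)\ge e^{-(t-t_0)}$. The process $Y^\perp$ obeys the same variance and increment bounds as $Y$. It therefore exceeds $-D$ on $[t_0,t_0+1]$ with probability at least $\frac12$. Using the variance bound in (10),

$$
\mathbb P(E_2)\ge\tfrac12\,\mathbb P\big(Y(t_0)\ge e\,(2\delta\gamma g^2\sqrt\kappa+D)\big)\ge D^{-1}e^{-D\delta^2\kappa}.
$$

By Pitt's theorem, the intersection has probability at least the product of these bounds. On it, every time average in the theorem is at least $\frac34$. Taking $\delta$ small and then $\kappa$ large completes the proof. ∎

### 3. Proof of Proposition 5

We have $m(t)\to\chi$, and $\chi>0$ by Lemma 2(c). Fix $\varepsilon>0$ and a time $t_1$ after which $m$ and $\operatorname{Var}Y$ are within a factor $1\pm\varepsilon$ of their limits.

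By Eq. (6), $|x_\kappa|>\kappa^{1/4}$ up to $t_1$ with probability tending to one. By Eq. (5), a later first visit to this level requires $|Y|\ge(1-3\varepsilon)\gamma g^2\chi\sqrt\kappa$. The Borell–TIS inequality bounds its probability on each unit interval by $e^{-(1-O(\varepsilon))\beta\kappa}$. A union bound gives the lower bound on $T_\kappa$.

Before $T_\kappa$, Eq. (5) requires $\operatorname{sign}(z)Y(t)\ge-\gamma g^2m(t)\sqrt\kappa$. Sample $Y$ at $n$ late times, with a fixed spacing large enough that all correlations are at most $\varepsilon$. By Slepian's lemma [17], the maximum of the standardized samples stochastically dominates $\sqrt\varepsilon\,\xi_0+\sqrt{1-\varepsilon}\max_{1\le j\le n}\xi_j$, for independent standard Gaussians $\xi_j$. The same holds for $-Y$. Both maxima of the unstandardized samples therefore exceed $(1-O(\varepsilon))\sqrt{2\Delta\log n}$ with probability tending to one. Taking $\log n=(1+D\varepsilon)\beta\kappa$ forces a reversal. ∎

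## APPENDIX C: RESPONSE OF A SINGLE NEURON

Fix $r\ge3$ and let $w(\tau)=(1+|\tau|)^{-r}$. In this appendix, constants depend only on $r$. We use $w*w\le Dw$ and $e^{-|\tau|}\le Dw(\tau)$.

For $\alpha,\nu>0$, consider

$$
dx=\Big[-x+f(t)+\int_0^tH(t,s)\phi(x(s))\,ds\Big]dt+\nu\,dB,\qquad0\le H(t,s)\le\alpha w(t-s). \tag{C1}
$$

The initial value, the continuous kernel $H$ and the locally integrable drive $f$ are deterministic. Define $R$ by Eq. (3), with $H$ in place of $aG$. Let $\Gamma(\tau)$ be the supremum of $\mathbb E[\phi'(x(\tau))R(\tau,0)]$ over all these data.

The function $\Gamma$ is lower semicontinuous, and $\Gamma(\tau)\le\cosh(\sqrt\alpha\,\tau)$ because $\partial_tR\le\alpha\int_0^tR$. Given the past $\mathcal F_u$, the earlier feedback can be absorbed into $f$. Hence

$$
\mathbb E[\phi'(x(t))R(t,u)\mid\mathcal F_u]\le\Gamma(t-u). \tag{C2}
$$

**Lemma 8.** *There are $\alpha_0>0$ and $b_0,D_0\ge1$ such that:*

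*(i) $\Gamma\le b_0w$ if $\alpha\le\alpha_0$;*

*(ii) $\Gamma\le\Xi^{D_0}w$ if $\nu\ge1$, where $\theta=\alpha/\nu$ and $\Xi=\exp(1+\sqrt\alpha+\theta^2)$.*

For (i), integrating the equation for $R$ shows that $S=\sup_{\tau\le T}R(\tau,0)/w(\tau)$ satisfies $S\le D+D\alpha S$. This bounds $S$ uniformly in $T$ when $\alpha$ is small.

The proof of (ii) has three steps. The first uses coupling by change of measure, as for delay equations [18]. The last adapts the finite-size argument of Simon and Lieb [19] to the time axis.

### 1. Comparing two histories

Fix $t$ and set $M_u=\mathbb E[\phi(x(t))\mid\mathcal F_u]$. Take two histories $\xi,\xi'$ on $[0,u]$, and let $d=\xi'(u)-\xi(u)$. Run $x$ from $\xi$. Define $x'=\xi'$ on $[0,u]$ and $x'(s)=x(s)+d\,(1-(s-u))_+$ afterwards.

Then $x'$ solves (C1) after time $u$ with $dB$ replaced by $dB+\psi\,ds$, where

$$
\nu\psi(s)=-d\,(s-u)\mathbf 1_{s<u+1}+\int_0^{s\wedge(u+1)}H(s,y)\big[\phi(x(y))-\phi(x'(y))\big]dy. \tag{C3}
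$$

Let $1\le\ell\le t-u$. Let $I$ and $I_\ell$ be deterministic bounds on $\int_u^\infty\psi^2$ and $\int_{u+\ell}^\infty\psi^2$, and put $Z_s=\exp(-\int_u^s\psi\,dB-\frac12\int_u^s\psi^2)$.

Since $x'(t)=x(t)$, Girsanov's theorem gives $M_u(\xi')=\mathbb E_\xi[Z_t\phi(x(t))]$. Therefore

$$
M_u(\xi')-M_u(\xi)=\mathbb E_\xi\big[(Z_{u+\ell}-1)(M_{u+\ell}-M_u)\big]+\mathbb E_\xi\big[(Z_t-Z_{u+\ell})\phi(x(t))\big].
$$

A stochastic exponential with $\int\psi^2\le I$ has variance at most $e^I-1$. Apply this to $Z_{u+\ell}$, and conditionally to $Z_t/Z_{u+\ell}$. By Cauchy–Schwarz,

$$
|M_u(\xi')-M_u(\xi)|\le(e^I-1)^{1/2}\big[\mathbb E_\xi(M_{u+\ell}-M_u)^2\big]^{1/2}+(e^{I_\ell}-1)^{1/2}. \tag{C4}
$$

### 2. A first decay estimate

Let $V_u=\operatorname{Var}M_u$, and take $\xi,\xi'$ to be independent samples of the history. Their feedback terms contribute at most $\alpha$ to $|d|$. Their noises contribute a centered Gaussian of variance at most $\nu^2$. Thus $|d|/\nu\le\theta+\rho$, except with probability at most $2e^{-\rho^2/2}$.

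Outside this exceptional event, Eq. (C3) gives

$$
|\psi(s)|\le(\theta+\rho)\mathbf 1_{s<u+1}+D\theta(1+s-u)^{1-r}.
$$

We may take $I=D(\theta^2+\rho^2)$ and $I_\ell=D\theta^2/\ell$. Since $V_u=\frac12\mathbb E(M_u(\xi')-M_u(\xi))^2$, squaring (C4) yields

$$
V_u\le e^I(V_{u+\ell}-V_u)+(e^{I_\ell}-1)+4e^{-\rho^2/2}.
$$

For $0<\varepsilon\le\frac12$, choose $\rho^2=2\log(8/\varepsilon^2)$ and $\ell=1+D\theta^2/\varepsilon^2$, so that the last two terms sum to at most $\varepsilon^2$. Then $e^I\le(\Xi/\varepsilon)^D$ and

$$
V_u-\varepsilon^2\le\frac{e^I}{1+e^I}\,(V_{u+\ell}-\varepsilon^2).
$$

Iterating and using $V_t\le1$, we obtain $V_u\le2\varepsilon^2$ once $t-u\ge(\Xi/\varepsilon)^D$. In particular, $V_{t/2}^{1/2}\le D\,\Xi\,t^{-1/D}$.

Now apply (C4) with $u=0$, $\ell=t/2\ge1$ and two initial values at distance $d$. In this case Eq. (C3) and $\nu\ge1$ give $|\psi(s)|\le|d|\,(\mathbf 1_{s<1}+D\alpha w(s))$. Dividing by $|d|$ and letting $d\to0$,

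$$
\mathbb E[\phi'(x(t))R(t,0)]\le D(1+\alpha)\big(V_{t/2}^{1/2}+t^{-1}\big).
$$

For $t\le2$ we have $\Gamma(t)\le e^{2\sqrt\alpha}$. Constants and powers of $1+\alpha$ can be absorbed into powers of $\Xi$, so

$$
\Gamma(\tau)\le\Xi^D(1+\tau)^{-1/D}. \tag{C5}
$$

### 3. Recovering the full power

Choose a new time $\ell\ge1$ at which to cut the history. For $\tau>\ell$, variation of constants gives

$$
R(\tau,0)=R(\tau,\ell)R(\ell,0)+\int_\ell^\tau R(\tau,s)\int_0^\ell H(s,y)\phi'(x(y))R(y,0)\,dy\,ds. \tag{C6}
$$

The factor $R(\ell,0)$ and the inner integral are nonnegative and $\mathcal F_\ell$-measurable. Multiply by $\phi'(x(\tau))$, take expectations and use (C2). This gives

$$
\Gamma(\tau)\le\mu_0\Gamma(\tau-\ell)+\int_\ell^\tau\Gamma(\tau-s)\mu(s)\,ds, \tag{C7}
$$

where

$$
\mu(s)=\alpha\int_0^\ell w(s-y)\Gamma(y)\,dy,\qquad\mu_0=e^{-\ell}+D\mu(\ell)\ge\mathbb E R(\ell,0).
$$

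By (C5), the total mass satisfies

$$
\mu_0+\int_\ell^\infty\mu\le e^{-\ell}+D\alpha\int_0^\ell(1+\ell-y)^{-2}\Gamma(y)\,dy\le\Xi^D\ell^{-1/D}.
$$

Take $\ell$ to be a fixed power of $\Xi$ large enough that this mass is at most $2^{-r-1}$. Integrating (C7) over finite intervals gives $\int_0^\infty\Gamma\le2\int_0^\ell\Gamma\le\Xi^D$. Also $\mu(s)\le\Xi^Dw(s)$, because $w(s-y)\le(1+\ell)^rw(s)$ for $y\le\ell$.

Let $S=\sup_{\tau\le T}\Gamma(\tau)/w(\tau)$, which is finite. For $\tau\le2\ell$, the ratio is at most $\Xi^D$. For $\tau>2\ell$, split (C7) at $s=\tau/2$. The term in $\mu_0$ and the part $s\le\tau/2$ contribute at most $2^{-r-1}S\,w(\tau/2)\le\frac12S\,w(\tau)$. The remaining part is at most $\Xi^Dw(\tau/2)\int_0^\infty\Gamma$. Hence $S\le\frac12S+\Xi^D$, uniformly in $T$. This proves (ii). ∎

## APPENDIX D: CLOSING THE SELF-CONSISTENCY

We prove Theorem 6, taking $g\le1$.

**The response.** Let $T$ be the supremum of the times up to which $G(t,s)\le4b_0w(t-s)$. It is positive because $G(0,0)\le1$.

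On $[0,T]$ and conditionally on $(z,\eta)$, Eq. (2) has the form (C1), with $\alpha=4b_0\gamma g^2\kappa$ and $\nu=\sigma\sqrt\kappa$. Put $\kappa_1=\alpha_0/(4b_0g^2)$, and take $g$ small enough that $\kappa_1\ge\sigma^{-2}$. Lemma 8 and (C2) give

$$
\mathbb E\big[\phi'(x_\kappa(t))R(t,u)\mid z,\eta,\mathcal F_u\big]\le b_\kappa w(t-u). \tag{D1}
$$

Here $b_\kappa=b_0$ for $\kappa\le\kappa_1$, and otherwise

$$
b_\kappa=\exp\Big[D_0\Big(1+2g\sqrt{b_0\gamma\kappa}+\frac{16b_0^2\gamma^2g^4\kappa}{\sigma^2}\Big)\Big]. \tag{D2}
$$

For small $g$, the right side of (D2) is at most $e^{2D_0+\lambda\kappa/8}$. Since $\kappa_1\to\infty$ as $g\to0$, we may arrange that

$$
\int b_\kappa\,P_*(d\kappa)\le2b_0,\qquad\int\kappa b_\kappa^2\,P_*(d\kappa)\le D,
$$

with $D$ independent of $g$ and $\gamma$. Equation (4) now gives $G\le2b_0w$ up to time $T$. By continuity, $T=\infty$.

**The correlation.** Split $C_\kappa(t,s)$, for $s\le t$, into the mean conditional covariance given $(z,\eta)$ and the covariance of the conditional means.

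The Clark–Ocone formula [20] represents the fluctuation due to $B$ as $\sigma\sqrt\kappa$ times the Itô integral of the left side of (D1). The first part is therefore at most

$$
\sigma^2\kappa b_\kappa^2\int_0^sw(t-u)w(s-u)\,du.
$$

For the second part we use the Gaussian covariance identity [21],

$$
\operatorname{Cov}(F(X),F'(X))=\int_0^1\mathbb E\langle\nabla F(X),\Sigma\,\nabla F'(X_\rho)\rangle\,d\rho,
$$

where $\Sigma$ is the covariance of $X$ and $X_\rho$ is a copy of $X$ with correlation $\rho$. Take $X=(z,\eta)$. Equation (D1) bounds both gradients pointwise, so the second part is at most

$$
\kappa b_\kappa^2\Big[v^2w(t)w(s)+g^2\int_0^t\!\!\int_0^sw(t-u)\,C(u,u')\,w(s-u')\,du'du\Big].
$$

For any finite $T$, let $S=\sup_{s,t\le T}C(t,s)/w(t-s)$. We obtain

$$
C_\kappa(t,s)\le D\kappa b_\kappa^2(1+g^2S)\,w(t-s),\qquad s,t\le T. \tag{D3}
$$

Integrating against $P_*$ gives $S\le D(1+g^2S)$. For small $g$ this bounds $S$ uniformly in $T$, proving part (a).

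**The timescales.** Take $r=3$. Equation (D3) gives $\tau_\kappa\le D\kappa b_\kappa^2$, and (D2) yields the upper bound in part (b).

Part (a) and the bound $\operatorname{Var}Y\ge\min(v^2,\sigma^2/2)$ verify condition (10). Theorem 4 then gives $\tau_\kappa\ge e^{(c-\varepsilon)\kappa}$ for large $\kappa$, with $c$ as in (B1). Since $m\le2b_0$ and $g\le1$, both $c_0$ and $p_1$ are bounded below independently of $g$ and $\gamma$. This gives the lower bound. ∎

## APPENDIX E: FROM THE NETWORK TO THE MEAN FIELD THEORY

We prove Proposition 1 by the dynamical cavity method [22]. First assume that the degrees are capped, and fix a time horizon. We write $O_P$ and $o_P$ for bounds in probability.

### 1. Tightness

A matrix with independent centered Gaussian entries of standard deviations $b_{ij}$ has expected norm at most a universal constant times

$$
\max_i\|b_{i\cdot}\|_2+\max_j\|b_{\cdot j}\|_2+\max_{ij}|b_{ij}|\sqrt{\log N}
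$$

[23]. Given $A$, apply this to the two triangular parts of $W$. Chernoff's bound shows that the largest degree is $O_P(K)$, so $\|W\|=O_P(1)$.

Let $\Phi(t)=\operatorname{diag}\phi'(x_i(t))$. The Jacobian $U(t,s)$ solves $\partial_tU=(-1+W\Phi(t))U$. Its norm and its Lipschitz constant in $(t,s)$ are therefore $O_P(1)$. Equation (1) also shows that $N^{-1/2}x(\cdot)$ has an $O_P(1)$ Hölder norm of exponent $\frac14$ in $\ell^2$. Thus $(C^N,G^N)$ is tight.

### 2. Removing two neurons

Choose two distinct neurons $i,j$ uniformly at random. Bars denote the network without them. For $l\in\{i,j\}$, let $\mathbf r^l$ and $\mathbf c^l$ be the row and column of $W$ restricted to the other neurons.

Given $i,j$, these vectors are independent of the barred network. Their coordinate pairs are independent and centered, with fourth moments $O(1/(NK))$ and

$$
\mathbb E(r^l_k)^2=\mathbb E(c^l_k)^2=\frac{g^2\kappa_l\kappa_k}N,\qquad\mathbb E\,r^l_kc^l_k=\frac{\gamma g^2\kappa_l\kappa_k}N.
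$$

For a deterministic matrix $M$ of bounded norm, expanding moments gives

$$
\mathbb E\|M\mathbf c^l\|_4^4=O(1/K),\qquad\operatorname{Var}(\mathbf r^l\cdot M\mathbf c^{l'})=O(1/K). \tag{E1}
$$

The linear effect of the two neurons on the others is

$$
\mathbf d(t)=\sum_l\int_0^t\bar U(t,s)\,\mathbf c^l\,\phi(x_l(s))\,ds.
$$

By (E1) and the Lipschitz bound on $\bar U$, we have $\sup_t\|\mathbf d(t)\|_4=o_P(1)$. On the remaining coordinates, Taylor's formula and Gronwall's inequality give

$$
\sup_t\|x-\bar x-\mathbf d\|_2\le O_P(1)\,\sup_t\|\mathbf d\|_4^2=o_P(1).
$$

The direct couplings $W_{ij},W_{ji}$ are $o_P(1)$. The recurrent input to neuron $l$ is therefore, uniformly in time,

$$
\mathbf r^l\cdot\phi(\bar x(t))+\sum_{l'}\int_0^tH_{ll'}(t,s)\phi(x_{l'}(s))\,ds+o_P(1),
$$

where $H_{ll'}(t,s)=\mathbf r^l\cdot\bar\Phi(t)\bar U(t,s)\mathbf c^{l'}$.

These kernels are uniformly $O_P(1)$. By (E1), they differ from $\mathbf 1_{l=l'}\gamma g^2\kappa_l\bar G$ by $o_P(1)$ in $L^2(dt\,ds)$. Given the barred network, the processes $\mathbf r^l\cdot\phi(\bar x)$ are independent for the two values of $l$ and have covariances $g^2\kappa_l\bar C$. They are asymptotically Gaussian by Lyapunov's theorem. Their time integrals are tight because their increments have variance $O(|t-s|^2)$.

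Next, eliminate the other neurons from the equation for $U$. The block of $U$ indexed by $i,j$ then solves the two-component version of Eq. (3), up to the direct couplings. Its kernels are the $H_{ll'}$ with $\bar\Phi$ replaced throughout by the restriction of $\Phi$ to the other neurons. This replacement changes them by $o_P(1)$, because $\sup_t\|x-\bar x\|_\infty=o_P(1)$.

Deleting two rows and columns changes $W$ by a matrix of rank at most four. By variation of constants, this changes the propagator by $O_P(1)$ in trace norm. Together with the preceding estimates, this gives $(\bar C,\bar G)-(C^N,G^N)=o_P(1)$.

### 3. Self-consistency

By Gronwall's inequality, Eqs. (2) and (3) depend continuously on the integrated input in the uniform norm, and on uniformly bounded kernels in $L^2$. Consider a subsequence along which $(C^N,G^N)$ converges in law to $(C,G)$. The indices $i,j$ were chosen independently of the network. Given $(C,G)$, the two neurons and their responses therefore converge to independent copies of (2)–(3), with degrees drawn from $P$.

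Let $F_l$ be the $l$-th summand in $C^N(t,s)$ or $G^N(t,s)$. Let $\mathcal T$ be the corresponding right side of Eq. (4), evaluated at $(C^N,G^N)$. Since $\max_l|F_l|=O_P(1)$, we may clip the summands at a large constant, both in the network and in $\mathcal T$, and remove the clipping afterwards. Then

$$
\mathbb E\Big(\frac1N\sum_lF_l-\mathcal T\Big)^2=\mathbb E\big[(F_i-\mathcal T)(F_j-\mathcal T)\big]+O(1/N)\longrightarrow0.
$$

Thus $(C,G)$ satisfies Eq. (4) almost surely, first at rational times and then everywhere by continuity. This also proves existence for capped degrees.

### 4. Existence for unbounded degrees

For any solution, Eq. (C6) and Lemma 2(a) give $R(t,0)\ge e^{-s}R(t,s)$. Gaussian integration by parts in $z$ gives $v\sqrt\kappa\,G_\kappa(t,0)=\mathbb E[z\,\phi(x_\kappa(t))]\le1$. Hence

$$
G_\kappa(t,s)\le\frac{e^s}{v\sqrt\kappa},\qquad G(t,s)\le\frac{e^s}v.
$$

Take solutions for the laws of $\min(\kappa,n)$. Degrees above a level $y\ge1$ contribute at most $(1+e^s/v)\,P_*(\kappa>y)$ to Eq. (4), uniformly in $n$. For $\kappa\le y$, the bounds on $C$ and $G$ make $C_\kappa$ and $G_\kappa$ equicontinuous on compact sets.

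By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The continuity of the single-neuron equations and the tail bound show that its limit solves Eq. (4) for $P$. ∎
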